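# Total Variation Restoration on Planar Lattices: Exact Optimization in Quasi-NC and Quasi-Polynomial Regularization Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level sets reduce total variation restoration with a convex data term to minimum cuts. On general weighted graphs the minimum cut problem is P-complete, and its solution may change exponentially often as one parameter varies. We study planar neighborhood graphs with $n$ sites, arbitrary nonnegative weights and a data term at every site. We prove that $O(\log n)$ rounds of $n^{O(\log n)}$ energy comparisons determine an exact binary minimizer. Hence binary restoration, and planar minimum cut with any number of sources and sinks, can be solved deterministically in polylogarithmic time with quasi-polynomially many processors. We deduce that the regularization paths of the planar $L^1+TV$ and $L^2+TV$ models have at most $n^{O(\log^2 n)}$ pieces.

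**Keywords:** total variation, level sets, planar graph cuts, parallel algorithms, regularization path

## 1. Introduction

Let $G$ be a graph on a set $S$ of $n\ge3$ sites, with edge weights $w_{st}\ge0$. Total variation restoration [26] minimizes

$$F_\beta(u)=\sum_s g_s(u_s)+\beta\,TV(u),\qquad TV(u)=\sum_{\{s,t\}}w_{st}|u_s-u_t|, \tag{1}$$

where $\beta\ge0$ and each $g_s$ is convex. Given an observed image $v$, the choices $g_s(\lambda)=|\lambda-v_s|$ and $g_s(\lambda)=\frac12(\lambda-v_s)^2$ define the $L^1+TV$ and $L^2+TV$ models.

Darbon and Sigelle [8] minimize (1) exactly by splitting it into independent binary problems, one for each grey level. Related reductions are due to Hochbaum [16], Zalesky [29] and Chambolle [5]. Each binary problem is a minimum cut [14]. This leaves two questions about the cost of exactness. The levels can be processed simultaneously, but must each cut be computed sequentially? And how complicated can the dependence of the solution on $\beta$ be?

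On general graphs, minimum cuts behave badly in both respects. The problem is P-complete [11], and Mulmuley [20] proves unconditional parallel lower bounds in a model without bit operations. Carstensen [4] shows that a cut with capacities affine in one parameter can change $2^{n^{\Omega(1)}}$ times.

Planarity does not immediately help, because the data term joins every site to a source or a sink. Borradaile *et al.* [3] solve this case sequentially in time $O(n\log^3n)$. Polylogarithmic parallel algorithms are known for one source and one sink (Johnson [17]), and for prescribed demands or terminals on boundedly many faces (Miller and Naor [19]). Sankowski [27] allows arbitrary terminals but needs polynomially bounded integer capacities. To our knowledge, arbitrary terminals with unrestricted capacities have remained open.

The dependence on $\beta$ can be computed by path following [28], and for $L^1+TV$ it defines the scale space of Chan and Esedoḡlu [6]. We know of no quasi-polynomial bound on its size for planar lattices with unrestricted weights and data. For parametric shortest paths the answer is $n^{\Theta(\log n)}$, even in planar graphs [10, 13].

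We prove the following for every planar $G$, including the 4-connected and triangular lattices.

- An exact binary minimizer can be computed in polylogarithmic time with $n^{O(\log n)}$ processors (Theorem 1). Planar minimum cut with arbitrary terminals and capacities is therefore in quasi-NC.
- A family of binary cut energies depending affinely on $d$ parameters has at most $n^{O(d\log^2n)}$ distinct least minimizers (Theorem 2).
- The regularization paths of $L^1+TV$ and $L^2+TV$ have $n^{O(\log^2n)}$ pieces. They can be computed in polylogarithmic time with $n^{O(\log^2n)}$ processors (Theorem 3).

Unless bit lengths are mentioned, we use a deterministic parallel random access machine with unit-cost arithmetic and comparisons.

Section 2 recalls the level-set reduction and shows how energy comparisons impose a maximum principle on a list of candidate solutions. Section 3 contains the main geometric argument: such a list has few distinct restrictions to suitably chosen paths. Section 4 builds the algorithm from these paths, and Section 5 treats parameters.

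## 2. Formulation Using Level Sets and Conflicts

### 2.1. Reduction to Binary Energies

A *cut energy* on $G$ is a function of $x\in\{0,1\}^S$ of the form

$$E(x)=\sum_s h_sx_s+\sum_{s\sim t}c_{st}\,x_s(1-x_t),\qquad h_s\in\mathbb R,\quad c_{st}\ge0, \tag{2}$$

where the second sum is over ordered pairs of neighbors. It satisfies $E(x\wedge y)+E(x\vee y)\le E(x)+E(y)$. Hence it has a least minimizer, denoted by $\hat x$.

We use the following form of the reduction in [5, 8, 16, 29].

**Proposition 1.** *Let each $g_s$ be convex and Lipschitz on $I=[\lambda_0,\lambda_1]$, with right derivative $g_s'$. Let $x^\lambda$ be the least minimizer of*

$$E^\lambda(x)=\beta\,TV(x)+\sum_s g_s'(\lambda)x_s .$$

*Then $x^\lambda$ is nonincreasing in $\lambda$, and $u=\lambda_0+\int_Ix^\lambda\,d\lambda$ is the least minimizer of (1) on $I^S$.*

**Proof:** For $\lambda<\mu$, submodularity and convexity give

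$$E^\mu(x^\lambda\wedge x^\mu)+E^\lambda(x^\lambda\vee x^\mu)\le E^\mu(x^\mu)+E^\lambda(x^\lambda).$$

Thus $x^\lambda\wedge x^\mu$ minimizes $E^\mu$, so $x^\mu\le x^\lambda$. It follows that $\mathbb 1_{u>\lambda}=x^\lambda$ for almost every $\lambda$. Every $u'\in I^S$ satisfies

$$F_\beta(u')=\sum_sg_s(\lambda_0)+\int_IE^\lambda(\mathbb 1_{u'>\lambda})\,d\lambda .$$

So $u$ is a minimizer. Any other minimizer has optimal level sets for almost every $\lambda$, and therefore lies above $u$. □

### 2.2. An Exchange Lemma

For $W\subseteq S$, let $N(W)$ be the set of sites outside $W$ with a neighbor in $W$, and put $N[W]=W\cup N(W)$. The *rim* of $W$ is the set of its sites that have a neighbor outside $W$.

A *conflict in $W$* is a triple $(a,b,C)$, where $a,b\in\{0,1\}^{N[W]}$ and $C$ is a connected component of $\{s\in N[W]:a_s>b_s\}$ contained in $W$. To evaluate energies we extend $a$ and $b$ by zero.

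**Lemma 1.** *Let $(a,b,C)$ be a conflict. If*

$$E(a-\mathbb 1_C)\le E(a), \tag{3}$$

*then $a$ is not the restriction of $\hat x$. Otherwise $b$ is not the restriction of $\hat x$.*

**Proof:** Put $\Delta=E(a-\mathbb 1_C)-E(a)$ and $\Delta'=E(b+\mathbb 1_C)-E(b)$. Both depend only on labels in $N[C]\subseteq N[W]$.

In $\Delta+\Delta'$ the terms $h_s$ cancel, and edges inside $C$ contribute nothing. For an edge from $s\in C$ to $t\notin C$ we have $a_t\le b_t$. It contributes $0$ if $a_t=b_t$, and $-c_{st}-c_{ts}$ otherwise. Hence $\Delta+\Delta'\le0$.

If $\Delta\le0$ and $\hat x$ extends $a$, then $\hat x-\mathbb 1_C$ is a smaller minimizer, which is impossible. If $\Delta>0$, then $\Delta'<0$, so no minimizer extends $b$. □

Call a family $\mathcal F\subseteq\{0,1\}^{N[W]}$ *coherent* if no two of its members are in conflict. By Lemma 1, any list can be made coherent with one batch of comparisons, without losing the restriction of $\hat x$. A coherent family has two properties.

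**(C1)** If $X\subseteq W$, two members that agree on $N(X)$ agree on $X$.

**(C2)** If $y,z\in\mathcal F$ differ at $p\in W$, there is a path in $W$ from $p$ to the rim on which both $y$ and $z$ are constant.

Both hold because every component of $\{y>z\}$ or $\{y<z\}$ contains a site outside $W$.

## 3. Theoretical Study of Coherent Families in the Plane

Coherence is a version with boundary of the non-piercing condition of Raman and Ray [25], but we need none of their results. We use three standard facts about plane graphs.

**(P1)** There are no six disjoint connected vertex sets such that each of the first three is adjacent to each of the last three.

**(P2)** A simple planar graph with $p$ vertices has at most $3p$ edges, and at most $2p$ if it is bipartite.

**(P3)** If a connected plane graph is partitioned into two connected sets, the edges between them form a simple cycle of the dual graph (a loop in the case of a bridge).

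From now on $G$ is a simple plane triangulation. Section 4 explains why this is no restriction. Throughout this section we fix:

- a connected set $W\ne S$;
- disjoint connected sets $B_1,\dots,B_k\subseteq S\setminus W$, each adjacent to $W$, which cover $N(W)$;
- a nonempty coherent family $\mathcal F\subseteq\{0,1\}^{N[W]}$.

A *zone* of $z\in\mathcal F$ is a maximal connected subset of $W$ on which $z$ is constant. It is *open* if it meets the rim. For $K\subseteq W$ define

$$\kappa(K)=\max_{z\in\mathcal F}\ \#\{\text{open zones of $z$ that meet }K\}.$$

This quantity is monotone and subadditive in $K$.

### 3.1. Paths That Meet Few Zones

**Lemma 2.** *Every $p\in W$ is joined to the rim by a path $\pi_p\subseteq W$ with $\kappa(\pi_p)\le16k(1+\log_2n)$.*

**Proof:** Put $m=16k$. We maintain a set $K\subseteq W$, a set $R\subseteq W\setminus K$ and a path $P\subseteq R$ that ends on the rim. Initially $K=\emptyset$, $R=W$, and $P$ is any path from $p$ to the rim. Afterwards $K$ is connected and contains $p$, and $P$ starts at a neighbor of $K$. We preserve two conditions, which hold initially.

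(i) There are two sets $D_1,D_2\subseteq W\setminus(K\cup R)$, each connected or empty, with $N(R)\cap W\subseteq K\cup D_1\cup D_2$.

(ii) If $Y$ is an open zone of any member and $Y\cap K=\emptyset$, then every site of $Y\cap P$ is joined to the rim inside $Y\cap R$.

Each step will increase $\kappa(K)$ by at most $m$, and will either reach the rim or halve $|R|$. This proves the lemma, since the final set $K$ contains the required path.

*Advancing along $P$.* If every member has fewer than $m$ open zones that meet $P$ and avoid $K$, we finish with $K\cup P$. Otherwise let $P'$ be the shortest initial segment of $P$ that meets $m$ such zones of some member $z$, and put $K'=K\cup P'$. Adding one site adds at most one zone of each member, so $\kappa(K')\le\kappa(K)+m$. If $K'$ meets the rim, we finish.

If it does not, apply (ii) to each of these $m$ zones, starting on $P'$, and keep the part of the path after its last visit to $P'$. This gives $m$ paths in $R\setminus K'$. Each starts next to $K'$ and ends on the rim. Eight of them, say $Q_1,\dots,Q_8$, have the same $z$-label $\alpha$ and end next to the same set $B_j$. They lie in distinct zones with the same label, so they are disjoint and pairwise nonadjacent.

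*Choosing a smaller region.* Apply (P1) with $K'$ and $B_j$ as two of the first three sets. It shows that

$(\ast)$ a connected subset of $W\setminus K'$ is adjacent to at most two of the paths $Q_l$ from which it is disjoint.

Let $R_i$ be the component containing $Q_i$ of $W\setminus(K'\cup\bigcup_{l\ne i}Q_l)$. It consists of $Q_i$ and the components of $W\setminus(K'\cup\bigcup_lQ_l)$ adjacent to $Q_i$. By $(\ast)$, each of these components lies in at most two of the sets $R_i$. Thus every site lies in at most two of the $R_i$, and each of $D_1,D_2$ meets at most two of them.

At least four of the $R_i$ therefore avoid $K\cup D_1\cup D_2$. They are connected and meet $R$, so by (i) they lie in $R$. The sizes of four of them add up to at most $2|R|$. Choose one with $|R_i|\le|R|/2$, and continue with $(K',R_i,Q_i)$. Condition (i) follows from $(\ast)$ applied to $R_i$.

*Checking (ii).* Let $Y$ be an open zone of $y\in\mathcal F$ that avoids $K'$, and let $q\in Y\cap Q_i$.

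Suppose first that $y_q\ne\alpha$. By (C2) there is a path from $q$ to the rim on which $y$ and $z$ are constant. It lies in $Y$ and in the $z$-zone containing $Q_i$. So it avoids $K'$ and the other $Q_l$, and stays in $R_i$.

Suppose now that $y_q=\alpha$, and follow any path in $Y$ from $q$ to the rim. If it stays in $R_i$ we are done. Otherwise its first site outside $R_i$ belongs to some $Q_l$ with $l\ne i$. Since $Q_i$ and $Q_l$ lie in different zones of $z$, an earlier site $q'$ of the path has $z_{q'}=1-\alpha$. By (C2), $q'$ is joined to the rim by a path on which $y=\alpha$ and $z=1-\alpha$. This path lies in $Y$ and avoids all eight paths, so it stays in $R_i$. Concatenating the two paths at $q'$ proves (ii). □

### 3.2. Counting Restrictions

**Lemma 3.** *If $K\subseteq W$ and $\kappa(K)\le c$ with $c\ge1$, then the members of $\mathcal F$ have at most $n^{O(kc)}$ distinct restrictions to $K$.*

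**Proof:** Call $U\subset W$ a *side* if $U$ and $W\setminus U$ are nonempty and connected, and some $z\in\mathcal F$ has $z_s=1$ and $z_t=0$ on every edge from $s\in U$ to $t\in W\setminus U$. We call $z$ a witness for $U$. We first count sides.

A face of the induced plane graph $G[W]$ is either a triangle of $G$ or contains a site outside $W$. Call the latter faces *holes*. Each hole contains one of the sets $B_j$, so there are at most $k$ holes. Since $G$ is a triangulation, the sites on the boundaries of holes are exactly the rim sites.

By (P3), a side cuts at most two edges of the boundary walk of each hole. These edges and the membership of one site determine the side along that walk. Thus sides have at most $(18n^2)^k$ distinct intersections with the rim.

We claim that two sides $U,U'$ coincide if they agree on the rim and cut some common edge in the same direction. Let $z,z'$ be their witnesses. Follow the dual cycle of $U$ from the common edge. It suffices to show that whenever $U'$ cuts one edge $st$ of this cycle as $U$ does, it also cuts the next edge as $U$ does.

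If the next face is a hole, this follows from agreement on the rim. Otherwise the face is a triangle $stq$, with $s\in U\cap U'$ and $t\notin U\cup U'$. Suppose that $q\in U\setminus U'$. Then $U$ cuts $qt$, so $z_q=1$. Also $U'$ cuts $sq$, so $z'_q=0$. By (C2), a path on which $z$ and $z'$ are constant leads from $q$ to the rim. It crosses neither cut, so it ends at a rim site in $U\setminus U'$, a contradiction. By symmetry $q\notin U'\setminus U$. Hence the sides agree on the triangle.

The two simple dual cycles therefore coincide, which proves the claim. There are at most $6n(18n^2)^k$ sides.

Next, any two zones $Y,Y'$ of a member $z$ are separated by a side that is a union of zones of $z$. Indeed, take the component of $W\setminus Y$ that contains $Y'$. Its complement in $W$ is connected. Every edge between the two sets joins a site of $Y$ to a site with the opposite label. So one of the two sets is such a side.

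Now encode $z$ as follows. Mark one site in each open zone that meets $K$, and record its label. Record also at most $c-1$ sides, each a union of zones of $z$, that separate all the marked sites. There are $n^{O(kc)}$ possible codes.

Suppose that $y$ and $z$ have the same code but differ at $q\in K$. By (C2), $q$ lies in an open zone of each. In both labelings, the marked site of that zone is the unique marked site not separated from $q$ by a recorded side. Its recorded label equals both $y_q$ and $z_q$, a contradiction. □

### 3.3. Cutting a Region into Cells

The next argument adapts the use of Sperner's lemma in [9, 23].

**Lemma 4.** *There are at most $5k$ disjoint connected subsets of $W$, each contained in the union of three paths from Lemma 2, with the following property. After they are deleted, each component of $W$ is adjacent to at most $11$ sets among them and $B_1,\dots,B_k$.*

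**Proof:** Call the sets $B_j$ and the subsets chosen so far *walls*, and let $O$ be their union. The components of $W\setminus O$ are *cells*. Extend each $\pi_p$ by one edge into $N(W)$. For $p\in W\setminus O$, the *stem* of $p$ is the part of this path before it first enters $O$. The edge by which it enters is the *exit* of $p$.

*Making $O$ connected.* While $O$ is disconnected, color its sites by their components. Color each $p\in W\setminus O$ by the component that its exit enters. Since $W\cup O$ is connected, some edge has ends of different colors. The stems of its ends outside $O$ form a nonempty connected set adjacent to two components of $O$. Make this set a wall. After at most $k-1$ steps, $O$ is connected.

*Corners.* A *corner* of a cell $X$ is a face of $G$ with one vertex in $X$ and the other two in distinct walls. Let $\rho(X)$ be the number of corners.

Because $O$ is connected and contains $N(X)$, the set $S\setminus X$ is connected. By (P3), the edges leaving $X$ have a cyclic order in which consecutive edges share a face. The wall at their outer ends changes only at corners. So $X$ is adjacent to at most $\max(1,\rho(X))$ walls.

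Consider the potential $\Phi=\sum_X\max(0,\rho(X)-5)$. Suppose that $q$ cells have more than five corners, with $t$ corners in total. Join each of these corners to its cell and its two walls. There are at most $2k$ walls so far, and (P2) gives $3t\le2(t+q+2k)$. Hence $\Phi=t-5q\le4k$. It remains to show that if some cell $X$ has $\rho(X)\ge12$, one more wall decreases $\Phi$.

*Splitting a cell.* Cut the cyclic order of $X$ at three corners into three arcs, so that each arc has at least three further corners in its interior. Form an auxiliary plane graph from $G[X]$ by attaching the edges of arc $i$ to a new vertex $o_i$ and adding the outer triangle $o_1o_2o_3$. Its faces are triangles or digons. Give $o_i$ color $i$, and give each $p\in X$ the number of the arc containing its exit.

A face has an odd number of edges with end colors $1$ and $2$ exactly when it has all three colors. The outer face does, so some inner face does too. Let $T$ be the union of the stems of its vertices in $X$. Then $T$ is connected and adjacent to every $o_i$. Make $T$ a wall; the set $O$ remains connected.

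Let $X'$ be a component of $X\setminus T$. It cannot be adjacent to every $o_i$, by (P1) applied to $X'$, $T$ and a new vertex in the outer face. So it fails to inherit at least three corners of $X$. Its new corners are faces that meet $X'$, $T$ and the previous set $O$. There are at most two, by (P1) after placing a vertex in each such face. Thus $\rho(X')\le\rho(X)-1$.

This shows that $\Phi$ decreases if at most one component has more than five corners. If $j\ge2$ components do, they contribute at most $\rho(X)+2j-5j\le\rho(X)-6$, and $\Phi$ again decreases. So at most $4k$ further walls are needed. □

## 4. A Parallel Minimization Algorithm

We first triangulate $G$. A plane embedding can be found in polylogarithmic time [24]. Add edges to make $G$ connected. Inside each face with boundary walk $s_1,\dots,s_l$, insert a cycle $t_1,\dots,t_l$. Join $t_i$ to $s_i$, to $s_{i+1}$ and to a new central vertex. The result is a simple triangulation with $O(n)$ vertices.

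All new coefficients in (2) are zero, so $\hat x$ is merely extended by zero. We keep the notation $G,S,n$.

### 4.1. Frames and Windows

Let $k_0$ be the absolute constant of Lemma 5 below. Let $Q\ge2$ be the bound of Lemma 3 for $k=k_0$ and $c=48k_0(1+\log_2n)$, so that $Q=n^{O(\log n)}$.

The algorithm maintains a *frame*, which consists of:

1. disjoint connected sets called *walls*, such that each component of the rest of $G$, called a *cell*, is adjacent to at most $11$ walls;
2. for each wall, a list of at most $Q$ labelings of it;
3. for each cell $X$, a table of at most $Q^{k_0}$ labelings of $N[X]$, no two of which agree on $N(X)$.

A frame is *correct* if every list and table contains the corresponding restriction of $\hat x$. Initially each site is a wall with both labels in its list.

Given a set $Z$ of walls, the components of $G$ after deleting the walls of $Z$ are called *windows*.

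**Lemma 5.** *There is an absolute constant $k_0$ with the following property. Among any $N\ge1$ walls satisfying item 1, there is a set $Z$ of at most $N/62$ walls such that each window contains or is adjacent to at most $k_0$ walls. This set can be found in polylogarithmic time with polynomially many processors.*

**Proof:** Form a graph $H$ whose nodes are the walls and the cells adjacent to at least three walls. Join two nodes if they are adjacent in $G$. Also join two walls if they are the only walls adjacent to some cell. This graph is a minor of $G$, and by (P2) it has at most $3N$ nodes.

We use the following consequence of the planar separator theorem [18]. For each $\varepsilon>0$ there is an $r$ such that any planar graph with $p$ vertices can be broken into components of size at most $r$ by deleting at most $\varepsilon p$ vertices. The underlying recursive separator decomposition can be computed deterministically in polylogarithmic time with polynomially many processors [12].

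Apply this to $H$ with $\varepsilon=1/5000$, and also delete all nodes whose degree in $H$ exceeds $6/\varepsilon$. At most $6\varepsilon N$ nodes are deleted. Let $Z$ consist of the deleted walls and the walls adjacent to deleted cells. Then $|Z|\le66\varepsilon N\le N/62$.

A window that contains no wall is a single cell, so it is adjacent to at most $11$ walls. In any other window, the nodes of $H$ are undeleted and form a connected subgraph. There are at most $r$ of them, and every wall adjacent to the window is a neighbor in $H$ of one of them. We may take $k_0=r(1+6/\varepsilon)$. □

### 4.2. One Round

A round has four steps.

1. Choose $Z$ by Lemma 5.
2. For each window $W$, enumerate all combinations of list entries for the walls inside or adjacent to it. Fill in its cells from their tables, discarding a combination if an entry is missing. Restrict the results to $N[W]$.
3. For all windows and all conflicts $(a,b,C)$ among these candidates, test (3) simultaneously. Delete $a$ if the answer is yes, and $b$ otherwise. Call the surviving family $\mathcal F_W$. Abort if it is empty.
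4. If $Z=\emptyset$, output the member of $\mathcal F_S$, which is unique by (C1). Otherwise keep only the walls of $Z$, with their lists. In each window adjacent to at least $12$ of them, add the walls given by Lemma 4. In every window, obtain the lists of new walls and the tables of new cells by restricting $\mathcal F_W$.

All arbitrary choices are made by a fixed rule that does not involve the energy.

**Proposition 2.** *Whatever answers are given in step 3, the procedure stops within $O(\log n)$ rounds. Each round asks at most $M=nQ^{2k_0}$ questions and takes polylogarithmic time with $n^{O(\log n)}$ processors.*

**Proof:** Each window has at most $Q^{k_0}$ candidates. An ordered pair of candidates gives at most $|W|$ conflicts, which proves the bound $M$.

Step 3 deletes one candidate of every conflict, so $\mathcal F_W$ is coherent for any answers. By Lemmas 2, 3 and 4, the new lists have size at most $Q$ and the new cells are adjacent to at most $11$ walls. The new tables are valid by (C1). Thus step 4 produces a frame.

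Let $q$ be the number of windows adjacent to at least $12$ walls of $Z$, and let $e$ be the total number of these adjacencies. By (P2), $e\le2(|Z|+q)$. Since $q\le e/3$, we get $e\le6|Z|$. The new frame therefore has at most $|Z|+5e\le31|Z|\le N/2$ walls. This bounds the number of rounds.

In steps 2 and 3, separate processors handle each combination and each pair of candidates. Lemma 2 is run for all sites at once. It has $O(\log n)$ steps, each of which computes components and paths and selects from all members and all initial segments. Lemma 4 has $O(1)$ such steps, since $k\le k_0$. Each of these operations takes polylogarithmic time with polynomially many processors per candidate or pair. □

**Theorem 1.** *On a planar graph with $n$ sites, the least minimizer of any cut energy (2) can be computed deterministically in polylogarithmic time with $n^{O(\log n)}$ processors. The algorithm accesses the energy only through $O(\log n)$ batches of $n^{O(\log n)}$ comparisons of the form $E(x)\le E(y)$.*

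**Proof:** Run the procedure with the true answers. The initial frame is correct. If the current frame is correct, step 2 produces the restriction of $\hat x$ in every window. By Lemma 1 this restriction survives step 3. So the procedure never aborts, every frame is correct, and the output is $\hat x$. The bounds are those of Proposition 2. □

**Corollary 1.** *On a planar graph, energy (1) with convex data terms and grey levels $0,\dots,L-1$ can be minimized exactly in time polylogarithmic in $nL$, with $L\,n^{O(\log n)}$ processors.*

**Proof:** Interpolate each $g_s$ linearly between integers. Proposition 1 then involves $L-1$ binary problems and gives an integer-valued image. Solve these problems simultaneously. □

Recall that quasi-NC is the class of problems solvable by uniform Boolean circuits of polylogarithmic depth and quasi-polynomial size.

**Corollary 2.** *Finding a minimum cut, and hence the maximum flow value, in a directed planar network with any number of sources and sinks and integer capacities written in binary is in quasi-NC. In particular, the decision problem is not P-complete unless all of P can be decided in polylogarithmic space.*

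**Proof:** Let $\Gamma$ exceed the total capacity. In (2), take $h_s=-\Gamma$ at sources, $h_s=\Gamma$ at sinks and $h_s=0$ elsewhere. The only arithmetic on these numbers is the comparison of sums of inputs, which has polylogarithmic Boolean depth. The last assertion follows from the simulation of circuit depth by space [2]. □

## 5. Dependence on Parameters

The link between parallel depth and parametric complexity goes back to Megiddo [21] and Mulmuley [20]. It applies directly here, because all our questions are linear in the energy.

### 5.1. Affine Families of Binary Energies

**Theorem 2.** *Let $G$ be planar, and let the coefficients of (2) be affine functions of $\theta\in\mathbb R^d$, with $d\ge1$. As $\theta$ ranges over the set where all $c_{st}\ge0$, there are at most $n^{O(d\log^2n)}$ distinct least minimizers. For $d\le2$, a list of $n^{O(\log^2n)}$ labelings containing them all can be computed in polylogarithmic time with $n^{O(\log^2n)}$ processors.*

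**Proof:** Given the answers from earlier rounds, the next round asks at most $M$ fixed questions of the form $\ell_i(\theta)\le0$, with $\ell_i$ affine. They have at most $(M+1)^d$ answer vectors. To see this, choose one point $\theta$ for each answer vector. For small $\eta>0$, these points lie in distinct open cells of the arrangement of the hyperplanes $\ell_i=\eta$. There are at most $\sum_{j\le d}\binom Mj\le(M+1)^d$ such cells.

The algorithm thus has at most $(M+1)^{O(d\log n)}=n^{O(d\log^2n)}$ executions, and each determines one output.

For $d=2$, one can compute $O(M^3)$ points that meet every vertex, edge and cell of the arrangement of the lines $\ell_i=0$. Take the abscissae of all intersections and vertical lines, together with one value in each complementary interval. On the vertical line at each chosen abscissa, take all crossing points and one point in each complementary interval. The case $d=1$ is a special case.

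In each round, branch in parallel on the answer vectors at these points. Some branches correspond to no single $\theta$, but Proposition 2 still bounds their cost. Every true execution occurs, so the outputs form the required list. □

On general graphs there can be exponentially many minimum cuts with two parameters, even when these act monotonically and only on the terms $h_s$ [1].

Theorem 2 also gives a global minimizer of the two-phase segmentation energy [7, 22]

$$\beta\,TV(x)+\sum_s\big[x_s(v_s-m_1)^2+(1-x_s)(v_s-m_0)^2\big]$$

jointly in $x,m_0,m_1$, for real data on a planar graph. For fixed $m_0,m_1$, this is a cut energy plus a constant, with $h_s=\theta_1+\theta_2v_s$. It therefore suffices to evaluate each listed labeling with its two mean values.

### 5.2. Regularization Paths

**Theorem 3.** *Let $G$ be planar, with arbitrary weights $w_{st}\ge0$ and data $v\in\mathbb R^S$. Let $u(\beta)$ be the least minimizer of (1) on $\mathbb R^S$, for $\beta\ge0$. For $L^1+TV$, the map $\beta\mapsto u(\beta)$ is piecewise constant. For $L^2+TV$, it is continuous and piecewise affine. In both cases it has at most $n^{O(\log^2n)}$ pieces, and can be computed exactly in polylogarithmic time with $n^{O(\log^2n)}$ processors.*

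**Proof:** Truncation shows that all minimizers take values in $[\min v,\max v]$. We may thus apply Proposition 1 on any larger interval. Given a list $\mathcal X$ from Theorem 2, the least binary minimizer for any parameter value is the member of minimum energy with the fewest ones.

For $L^1+TV$, the vector $(g_s'(\lambda))_s$ takes at most $n+1$ values. Each gives a family with the single parameter $\beta$, and hence a list. In each list, collect the values of $\beta$ at which two distinct affine energy functions meet. Between consecutive collected values, all least binary minimizers are constant. By Proposition 1, so is $u(\beta)$. Evaluating at these values and once in each complementary interval gives the whole map.

For $L^2+TV$, the energies

$$E^{\beta,\lambda}(x)=\beta\,TV(x)+\sum_s(\lambda-v_s)x_s$$

form one family with two parameters. Let $\mathcal X$ be its list. If $x,x'\in\mathcal X$ have different numbers of ones, the equation $E^{\beta,\lambda}(x)=E^{\beta,\lambda}(x')$ defines a line $\lambda=\ell_{x,x'}(\beta)$.

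Fix $s$ and $\beta$. Let $x$ and $x'$ be the least minimizers for $\lambda$ just above and just below $u_s(\beta)$. Then $x\le x'$ and $x_s<x'_s$. By continuity of the energies, both are minimizers at $\lambda=u_s(\beta)$. Hence $u_s(\beta)=\ell_{x,x'}(\beta)$.

The map $u(\beta)$ is continuous, being the unique minimizer of a jointly continuous function on a fixed compact set. Each of its coordinates stays on the union of at most $|\mathcal X|^2$ lines, so it can change lines only where two of them meet. This leaves at most $|\mathcal X|^4$ possible breakpoints.

Finally, $x$ is the least minimizer at $\lambda=u_s(\beta)$ itself, since it is optimal there and least minimizers decrease with $\lambda$. So $u_s(\beta)$ is the smallest of the values taken by the lines at $\beta$ for which the least binary minimizer vanishes at $s$. Evaluate this in parallel at $\beta=0$, at every possible positive breakpoint, and at one larger value. These values determine the path. □

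## 6. Conclusion

On a planar lattice, exact total variation minimization with a convex data term needs no long sequential computation, and the regularization paths of the two classical models have quasi-polynomial size. Both facts come from one geometric property. Once local conflicts are settled, every site can be joined to the rim of its window by a path on which the surviving candidates have few restrictions.

The results have clear limits. The constants are very large, and we do not propose the algorithm for practical use. The number of processors is quasi-polynomial, so membership in NC remains open. Planarity is used throughout Section 3, so the 8-connected neighborhood used in the experiments of [8] and three-dimensional lattices are not covered.

The most natural next step is to reduce the lists on walls to polynomial size. This would give an NC algorithm. For fixed $d$, it would also improve Theorem 2 to $n^{O(\log n)}$, the order known to be sharp for planar parametric shortest paths [10].
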